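\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{C}_m(P,\delta)}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\LS}{\hat{\mathcal{L}}_S}
\newcommand{\Lnu}{\mathcal{L}_{\nu}}
\newcommand{\KL}{\mathrm{KL}(Q\|P)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\price}{price}

\title{Universality of PAC-Bayes Generalization Bounds\\ and Its Sharp Limit}
\author{Claude}
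\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rademacher processes can be used to prove PAC-Bayes bounds, and Yang, Sun, and Roy asked whether this route can do better than the direct one. We study what the PAC-Bayes inequality implies when the prior may depend on the data distribution and may range over arbitrary surrogate losses. We first show that the inequality is universal. Every two-sided uniform generalization bound that is true for i.i.d.\ samples follows from a single PAC-Bayes inequality, up to universal constants. This holds for every class and every confidence level, and it covers the fast rates given by shifted Rademacher processes. We then show that this universality has no slack. If the complexity term is divided by one less than the number of examples, the inequality implies no nontrivial uniform bound for a class of VC dimension two. Finally, we determine the worst-case rate of arguments that use the inequality linearly, as the usual ones do. It is $\sqrt{d/m}+\ell/m$, where $d$ is the VC dimension and $\ell$ is the Littlestone dimension.
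\end{abstract}

\section{Introduction}

PAC-Bayes theory \cite{McA,Cat} and Rademacher complexity extract different information from the independence of the data. A PAC-Bayes proof computes an exponential moment for one function at a time, averages it over a prior, and changes measure. A Rademacher proof introduces a second sample and exchanges examples between the two.

Kakade, Sridharan, and Tewari \cite{KST} showed that the second method reproduces McAllester's PAC-Bayes bound. Yang, Sun, and Roy \cite{YSR} reached Catoni's fast rate in the same way, using shifted Rademacher processes, and obtained a further bound in terms of ``flatness''. They closed by asking whether the Rademacher approach can dominate the direct one, and whether their flatness bound has a direct proof.

Comparing particular bounds does not settle which method is stronger. A PAC-Bayes proof may adapt its prior to the data distribution, replace the loss by a surrogate, or combine many scales by chaining. Known limitations \cite{LM,Hag} show that the information in a learner's output, or in a particular perturbation of it, must be large. Some limitations of this kind have been circumvented by a better surrogate \cite{SNZ}. We therefore ask which generalization bounds are \emph{consequences} of the PAC-Bayes inequality, for the best choice of prior and surrogates.

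\subsection{Contributions}

\begin{enumerate}[label=\roman*),leftmargin=2em]
\item We prove that every valid two-sided uniform bound is a consequence of one PAC-Bayes inequality, up to universal factors in the bound and in the failure probability. No assumption is made on the class or on the range of the loss. In particular, the bridge of \cite{KST,YSR} can be crossed in the opposite direction; see Section~\ref{sec:univ}.
\item We show that one example separates this theorem from complete failure. Imposed on $m+1$ examples, the inequality for $m$ examples allows a class of VC dimension two to contain a function with zero empirical risk and risk close to one. In VC dimension four, it allows every learner to perform at chance; see Section~\ref{sec:limit}.
\item We determine the best worst-case rate of linear PAC-Bayes arguments, which include Gibbs averaging, bracketing, and chaining. It exceeds the Rademacher rate by the Littlestone dimension divided by the sample size.
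\end{enumerate}

\section{Background}

Let $\D$ be a distribution with finite support $\Z$. No constant below depends on $\Z$ or $\D$, and $K$ denotes a universal constant whose value may change. Let $\F$ be a class of real functions on $\Z$. For a distribution $\nu$ on $\Z$, write $\Lnu(f)=\E_{z\sim\nu}f(z)$. Thus $\LD(f)$ is the risk, and we write $\LS(f)$ for the empirical risk on a sample $S$.

\subsection{PAC-Bayes}

A \emph{surrogate} is any function $\phi:\Z\to\mathbb{R}$. A \emph{prior} is a distribution $P$ over surrogates. It may depend on $\D$, $\F$, the sample size, and the confidence level, but not on the sample.

\begin{theorem}[PAC-Bayes inequality \cite{Zha,Cat}]
Fix a prior $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\D^m$, the empirical distribution $\nu$ of $S$ satisfies
\begin{equation}\label{eq:pb}
\E_{\phi\sim Q}\bigl[\Lnu(\phi)-\log\LD(e^{\phi})\bigr]\le\frac{\KL+\log\frac1\delta}{m}
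\quad\text{for all posteriors }Q.
\end{equation}
\end{theorem}

For binary losses and $C>0$, the surrogates $\phi=-Cf$ give Catoni's bound,
\begin{equation}\label{eq:catoni}
\LD(Q)\le\frac{1}{1-e^{-C}}\Bigl[C\LS(Q)+\frac{\KL+\log\frac1\delta}{m}\Bigr],
\end{equation}
where risks are averaged over $f\sim Q$. Hoeffding and Bernstein versions follow from other estimates of $\log\LD(e^\phi)$.

\begin{definition}[PAC-Bayes region]
The region $\Reg$ is the set of distributions $\nu$ on $\Z$ that satisfy \eqref{eq:pb}. A sample, of any size, \emph{lies in the region} if its empirical distribution does.
\end{definition}

By the variational formula for relative entropy,
\begin{equation}\label{eq:bf}
\nu\in\Reg\iff\E_{\phi\sim P}\Lambda_\phi(\nu)\le\frac1\delta,
\qquad\text{where }\Lambda_\phi(\nu)=\frac{e^{m\Lnu(\phi)}}{\LD(e^\phi)^m}.
\end{equation}
Several priors give nothing more than one. If $\delta=\sum_k\delta_k$ and $P=\sum_k(\delta_k/\delta)P_k$, then $\Reg$ is contained in every $\mathcal{C}_m(P_k,\delta_k)$. Union bounds over temperatures and scales are therefore included.

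\subsection{Rademacher Viewpoint}

Let $\epsilon_1,\dots,\epsilon_m$ be uniform signs, independent of each other and of $S$. For $c\ge0$, the supremum of the shifted Rademacher process is
\[
R_c(\F)=\sup_{f\in\F}\frac1m\sum_{i=1}^m(\epsilon_i-c)f(z_i).
\]
Symmetrization turns bounds on $R_0$ into uniform convergence, and bounds on $R_c$ with $c>0$ into fast rates \cite{ZH,YSR}. For a binary class of VC dimension $d$, at fixed confidence and fixed $c>0$, it gives
\begin{equation}\label{eq:vc}
\sup_f\,[\LD(f)-\LS(f)]=O\bigl(\sqrt{d/m}\bigr),\qquad
\sup_f\,[\LD(f)-(1+c)\LS(f)]=O\bigl(d\log(em)/m\bigr).
\end{equation}
The Littlestone dimension $\ell$ of a binary class is the optimal number of mistakes in realizable online learning \cite{Lit}. It is at least $d$, it can be arbitrarily larger, and it plays no part in \eqref{eq:vc}.

\section{Universality of the PAC-Bayes Inequality}\label{sec:univ}

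The inequality \eqref{eq:pb} is itself a uniform bound, over the functions $\E_Q\phi$. Our main result is a converse. Its hypothesis is only that a bound is true, however it was obtained.

\begin{theorem}[Universality]\label{thm:univ}
Let $\F$ be any class of real functions, let $B:\F\to(0,\infty)$, and let $\delta\in(0,1)$. Suppose that, with probability at least $1-\delta/100$ over $S\sim\D^m$,
\[
|\LD(f)-\LS(f)|\le B(f)\quad\text{for all }f\in\F.
\]
Then there is a finitely supported prior $P$ such that every sample $S$ of size $m$ in $\Reg$ satisfies
\[
|\LD(f)-\LS(f)|\le K\,B(f)\quad\text{for all }f\in\F.
\]
\end{theorem}

Since $B$ is arbitrary, the theorem covers localized bounds and bounds with complexity penalties. It also covers shifted processes.

\begin{corollary}[Matching shifted Rademacher processes via PAC-Bayes]\label{cor:shift}
Let $\F$ consist of nonnegative functions, let $c\in(0,1/4]$, and let $q=\log(1/\delta)\ge1$. If $r>0$ and $\|\max\{R_c(\F),0\}\|_{L_q}\le r$, then there is a prior $P$ such that every sample of size $m$ in $\Reg$ satisfies
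\[
|\LD(f)-\LS(f)|\le K\bigl(c\,\LD(f)+r\bigr)\quad\text{for all }f\in\F.
\]
\end{corollary}

When $Kc\le1/2$, this gives the fast-rate form $\LD(f)\le(1+2Kc)\LS(f)+2Kr$.

\begin{remark}
Theorem~\ref{thm:univ} is also a comparison theorem. Suppose that $m$ possibly dependent examples satisfy $\E\exp\sum_i\phi(z_i)\le\LD(e^\phi)^m$ for every $\phi$. By \eqref{eq:bf} and Markov's inequality, they lie in $\Reg$ with probability at least $1-\delta$. They therefore inherit every two-sided uniform bound of an i.i.d.\ sample, up to universal constants.
\end{remark}

\begin{proof}[Outline of the proof of Theorem~\ref{thm:univ}]
We must make $\E_P\Lambda_\phi$ large on every sample that violates the conclusion. We use two deep results. The decomposition theorem of Bednorz and Martynek \cite{BM} splits any class into a part controlled by chaining and a part in which cancellation plays no role. The links of the chains serve as surrogates for the first part. For the second, the theorem of Park and Pham \cite{PPh} shows that every bad sample contains a set from a sparse family. We use surrogates with tall spikes on these sets.

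Both results concern expectations, so they only give constant confidence. To reach confidence $1-\delta$ without losing a factor that depends on $\delta$, we apply them to polynomially many, in $1/\delta$, disjoint copies of the problem. We then show that some copy needs only a $\delta$ share of the prior mass. A truncation removes all assumptions on moments. The complete proof is in Appendix~\ref{app:univ}.
\end{proof}

\section{The Limit of Universality}\label{sec:limit}

The spikes in this proof just pay for their prior mass, and they do so because each example has weight $1/m$. We now show that no proof can avoid this feature. Weight $1/(m+1)$ is already too small.

\begin{theorem}[One more example]\label{thm:fail}
Let $2\le\ell\le m+1$ and $\varepsilon\in(0,1)$. There are a binary class $\F$, of VC dimension at most $2$ and Littlestone dimension at most $\ell$, and a distribution $\D$ with the following property. For every prior $P$ and every $\delta\in(0,1)$, some sample $S$ of size $m+1$ lies in $\Reg$ and some $f\in\F$ has
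\[
\LS(f)=0\qquad\text{and}\qquad\LD(f)\ge(1-\varepsilon)\frac{\ell}{m+1}.
\]
\end{theorem}

With $\ell=m+1$, the gap is at least $1-\varepsilon$. Replacing uniform bounds by the analysis of a well-chosen learner does not remove the obstruction.

\begin{theorem}[Arbitrary learners]\label{thm:learn}
For every $m\ge1$ and $\varepsilon\in(0,1/4)$, there is a class of classifiers of VC dimension at most $4$ with the following property. For every learner, possibly improper and randomized, there is a realizable distribution $\D$ such that, for every prior $P$ and every $\delta\le\varepsilon$, the learner has expected zero--one risk at least $1/2-2\varepsilon$ on some sample of size $m+1$ in $\Reg$.
\end{theorem}

\begin{proof}[Outline of the proofs]
We construct random sequences in which any two entries determine all earlier entries. This forces the sequences, viewed as sets, to have VC dimension at most two. Each pair of entries stores the earlier ones by secret sharing with an inner product. A hypercontractive inequality shows that exponential moments cannot detect the dependence. For Theorem~\ref{thm:learn}, a second round of secret sharing hides the target. See Appendices~\ref{app:fail} and~\ref{app:learn}.
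\end{proof}

A typical use of \eqref{eq:pb} chooses posteriors, adds the resulting inequalities with nonnegative weights, and compares functions pointwise. Each of these steps is valid for every $\nu$ in the region. We call an argument \emph{linear} if its conclusion holds on the whole region.

\begin{definition}[Best linear bound]
We set
\[
\mathrm{Lin}_{m,\delta}(\F,\D)=\inf_P\ \sup_{\nu\in\Reg}\ \sup_{f\in\F}\,[\LD(f)-\Lnu(f)].
\]
\end{definition}

\begin{theorem}[The rate of linear arguments]\label{thm:rate}
Let $\F$ be a binary class of VC dimension at most $d$, where $d\ge1$, and Littlestone dimension at most $\ell$. Let $c\in(0,1]$ and $q=d+\log(1/\delta)$. For every $\D$ there is a prior $P$ such that, for all $\nu\in\Reg$ and $f\in\F$,
\begin{align}
|\LD(f)-\Lnu(f)|&\le K\Bigl(\sqrt{\frac qm}+\frac\ell m\Bigr),\label{eq:slow}\\
\LD(f)&\le(1+c)\Lnu(f)+K\Bigl(\frac{q\log(e+m/q)}{cm}+\frac\ell m\Bigr).\label{eq:fast}
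\end{align}
For fixed $\delta$ and all $2\le d\le\ell$, the supremum of $\mathrm{Lin}_{m,\delta}(\F,\D)$ over such classes and distributions is of order $\min\{1,\sqrt{d/m}+\ell/m\}$.
\end{theorem}

\begin{proof}[Outline of the proof]
Ordinary chaining approximates $f$ to accuracy $(q/m)^2$. Without a second sample we cannot stop there, since $\nu$ might concentrate on the remaining errors. We continue along doubly exponential scales, and describe each approximation by the mistakes of an online learner. A mistake is more expensive to describe at a finer scale, but a rarer error set permits a proportionally taller surrogate. Each mistake therefore costs $O(1/m)$ in total. See Appendix~\ref{app:rate}.
\end{proof}

\subsection{Comparison with Rademacher Bounds}

These results answer the first question of \cite{YSR} in two parts. The Rademacher approach dominates all linear PAC-Bayes arguments on some classes: with $\ell=m+1$, the class of Theorem~\ref{thm:fail} satisfies the fast rate in \eqref{eq:vc}, while its best linear bound is at least $1-\varepsilon$. Against arguments that also use the exact weight of an example, no method gains more than a constant factor in a two-sided uniform bound.

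Their second question has an elementary answer. For binary losses and $h\in(0,1)$, their $h$-flatness equals
\[
\LS(Q)-\frac{1-h^2}{m}\sum_{i=1}^m(\E_Qf(z_i))^2\ \ge\ h^2\LS(Q).
\]
Take $C=ch^2$ in \eqref{eq:catoni} and use $1-e^{-C}\ge C/(1+C)$. The generalization gap is then at most $c$ times the flatness plus $(1+1/(ch^2))(\KL+\log\frac1\delta)/m$. This implies their flatness bound, so that bound does not separate the two methods.

\section{Related Work}

Theorem~\ref{thm:univ} belongs to Talagrand's program of explaining large suprema by simple witnesses \cite{Tal}, and it rests on the results of \cite{BM,PPh}. Together, those results cover a large deviation by half-spaces whose probabilities sum to a constant. We add that the witnesses can be paid for by exponential moments, and that this is possible at each confidence level, relative to the true quantile. Theorem~\ref{thm:fail} shows that the exponent in these moments cannot be lowered.

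For Gaussian processes, related equivalences follow from the majorizing measure theorem; see Liu \cite{Liu} and van Handel \cite{vH}, who also lift a problem to many copies. Linear arguments are close to the convex hull method studied by Lata{\l}a \cite{Lat}, which can fail for heavy-tailed canonical processes \cite{HuW}.

Audibert and Bousquet \cite{AB} combine PAC-Bayes bounds with generic chaining, using priors that depend on a double sample. Conditional mutual information also uses a double sample; see \cite{HaW} for recent work on VC classes. These methods contain symmetrization. Theorem~\ref{thm:univ} does not need such priors, and our lower bounds do not apply to them.

The closest negative result is due to Livni and Moran \cite{LM}. They show that every learner for thresholds has a large KL term on some distribution, even with a distribution-dependent prior. Their result concerns the posterior that the learner outputs. Thresholds have small brackets, so a linear argument with surrogates does prove uniform convergence for them. Theorems~\ref{thm:fail} and~\ref{thm:learn} allow all surrogates. VC classes have finite bracketing numbers under each fixed distribution \cite{AN}, but these numbers are not bounded in terms of the VC dimension. The Littlestone dimension also governs adversarial sampling \cite{Alon}, where the rate is $\sqrt{\ell/m}$ rather than $\sqrt{d/m}+\ell/m$.

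\section{Conclusion}

With distribution-dependent priors, the PAC-Bayes inequality implies every two-sided uniform bound up to constants. The implication depends on the exact weight of one example. Arguments that ignore this weight pay for the Littlestone dimension in the worst case.

Several questions remain. The prior in Theorem~\ref{thm:univ} is not explicit and the constant is large, so the theorem does not yet give numerical certificates. We do not know whether it extends to bounds that hold on one side only. Finally, Theorem~\ref{thm:rate} is sharp in the worst case but not for every class, as thresholds show. It would be interesting to characterize the classes on which linear arguments succeed.

\appendix
\section{Proofs}

We abbreviate $\Lnu(f)$ to $\nu f$, and write $\Lambda_\phi(S)$ for the value of $\Lambda_\phi$ at the empirical distribution of $S$.

\subsection{Proof of Theorem~\ref{thm:univ} and Corollary~\ref{cor:shift}}\label{app:univ}

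For $E\subseteq\Z^m$, let $\price(E)$ be the infimum of $\sum_kw_k$ over finite families of weights $w_k\ge0$ and surrogates $\phi_k$ such that
\[
\sum_kw_k\Lambda_{\phi_k}(S)\ge1\quad\text{for all }S\in E.
\]
The price is subadditive, and countably so because $\Z^m$ is finite. If $\price(E)<\delta$, normalizing the weights gives a prior whose region contains no sample of $E$, by \eqref{eq:bf}. It thus suffices to bound the price of the set of bad samples. Write $G_S(g)=\sum_{i=1}^m(g(z_i)-\D g)$.

\begin{lemma}\label{lem:bennett}
If $|g|\le b$ and $m\D g^2\le v$, with $b>0$, then for all $x>0$,
\[
\price\{|G_S(g)|>\sqrt{2vx}+bx\}\le2e^{-x},\qquad
\price\{|G_S(g)|>b\}\le2ev/b^2.
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, the surrogate $\lambda g$ covers $\{G_S(g)>t\}$ with weight
\[
e^{-\lambda t}\bigl(\D e^{\lambda(g-\D g)}\bigr)^m\le\exp\bigl(-\lambda t+v(e^{\lambda b}-1-\lambda b)/b^2\bigr).
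\]
This is the expression optimized in Bennett's and Bernstein's inequalities, which gives $e^{-x}$ at $t=\sqrt{2vx}+bx$. At $t=b$, the choice $e^{\lambda b}=1+b^2/v$ gives at most $ev/b^2$. (If $v=0$, the events are empty.) Repeat with $-g$.
\end{proof}

To handle repeated examples, we split the atoms of $\D$. Fix maps $\sigma_N:[N]\to\Z$ with $|\sigma_N^{-1}(z)|/N\to\D(z)$ for every $z$.

\begin{lemma}\label{lem:spike}
The following holds for all large $N$. Let $E\subseteq\Z^m$, and let $\mathcal I$ be a family of subsets of $[N]$. Suppose that every $m$-tuple of distinct elements that $\sigma_N$ maps into $E$ contains a member of $\mathcal I$. Then
\[
\price(E)\le2\sum_{I\in\mathcal I}(em/N)^{|I|}.
\]
Consequently, $\price(E)\le3e^{2m}\D^m(E)$ for every permutation-invariant $E$.
\end{lemma}

\begin{proof}
Put $u_I=1+(N/m)\one_I$. Each tuple $(y_i)$ as in the statement satisfies $\sum_I(m/N)^{|I|}\prod_iu_I(y_i)\ge1$. Given $S\in E$, choose the $y_i$ independently and uniformly from $\sigma_N^{-1}(z_i)$. They are distinct with probability $1-o(1)$. If $e^{\phi_I(z)}$ is the average of $u_I$ over $\sigma_N^{-1}(z)$, we obtain
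\[
\sum_I(m/N)^{|I|}(\D e^{\phi_I})^m\Lambda_{\phi_I}(S)\ge1-o(1).
\]
Also $(\D e^{\phi_I})^m\le(1+o(1))(1+|I|/m)^m\le(1+o(1))e^{|I|}$. The error terms do not depend on $S$, $E$, or $I$, and the first claim follows.

For the second, let $\mathcal I$ consist of all $m$-element sets mapped into $E$. There are at most $(1+o(1))\D^m(E)N^m/m!$ of them, and $m!\ge(m/e)^m$.
\end{proof}

We now quote the two results on which the proof rests. The constants $K_1$ and $K_2$ are universal.

\begin{theorem}[Decomposition {\cite{BM}; \cite[Thm.~6.8.3]{Tal}}]\label{thm:dec}
Let $\mathcal G$ be a finite class of mean-zero functions on a finite probability space, and let $y_1,\dots,y_N$ be i.i.d.\ points. Suppose $M\ge K_1\E\sup_{g\in\mathcal G}|\sum_ig(y_i)|$. Then $\mathcal G\subseteq\mathcal G_1+\mathcal G_2$, where
\[
\E\sup_{g\in\mathcal G_2}\sum_{i=1}^N|g(y_i)|\le M
\]
and $\mathcal G_1$ has the following property. There are maps $\pi_k:\mathcal G_1\to\mathcal G_1$ with $\pi_0=0$, $|\pi_k\mathcal G_1|\le2^{2^k}$, and $\pi_kg\to g$, such that for every $g\in\mathcal G_1$,
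\begin{equation}\label{eq:chain}
\sum_{k\ge1}\Bigl(2^{k/2}\sqrt N\,\|\pi_kg-\pi_{k-1}g\|_2+2^k\|\pi_kg-\pi_{k-1}g\|_\infty\Bigr)\le M.
\end{equation}
\end{theorem}

The source states the last property as a bound on $\sqrt N\gamma_2(\mathcal G_1,d_2)$ and $\gamma_1(\mathcal G_1,d_\infty)$, with $0\in\mathcal G_1$. The maps $\pi_k$ come from intersecting the two admissible sequences of partitions and choosing a point in each cell.

\begin{theorem}[Selector processes \cite{PPh}]\label{thm:pp}
Let $Y$ be a finite set, and let $\Psi(A)=\sup_g\sum_{y\in A}g(y)$, where $g$ ranges over a bounded class of nonnegative functions. Let $Y_\rho$ contain each point independently with probability $\rho\in(0,1)$. There is a family $\mathcal I$ of subsets of $Y$, with $\sum_{I\in\mathcal I}\rho^{|I|}\le1/2$, such that every $A$ with $\Psi(A)>K_2\E\Psi(Y_\rho)$ contains a member of $\mathcal I$.
\end{theorem}

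\begin{proposition}\label{prop:mom}
Let $\F$ be finite, $Z(S)=\max_{f\in\F}|G_S(f)|$, and $q\ge1$. Let $\|Z\|_q$ be the $L_q$ norm under $\D^m$. Then $\price\{Z>K\|Z\|_q\}<e^{-q}$.
\end{proposition}

\begin{proof}
We may assume that $\D f=0$ for all $f$ and that $\|Z\|_q>0$. If $q>m$, Markov's inequality and Lemma~\ref{lem:spike} give
\[
\price\{Z>e^5\|Z\|_q\}\le3e^{2m-5q}<e^{-q}.
\]
So assume $q\le m$.

\emph{Copies.} Choose $k_0$ with $8q\le2^{k_0}<16q$. Put $T=2^{2^{k_0}}$ and $n=T^2$, so that $T\ge256^q$ and $n^{1/q}\le2^{32}$. Give $\Z\times[n]$ the product of $\D$ and the uniform distribution. Let $\mathcal G$ consist of the functions $(z,l)\mapsto f(z)\one\{l=j\}$, for $f\in\F$ and $j\in[n]$.

Draw $nm$ points from this space. The number $N_1$ that fall in a given copy satisfies $\E e^{N_1}\le e^{(e-1)m}$. Since $x^m\le(m/e)^me^x$, we get $\|N_1\|_q\le\|N_1\|_m\le3m$. Given $N_1$, split these points into $\lceil N_1/m\rceil$ groups of size at most $m$. By Jensen's inequality, the supremum for each group has $L_q$ norm at most $\|Z\|_q$. Hence the supremum for one copy has $L_q$ norm at most $4\|Z\|_q$, and the expected supremum over $\mathcal G$ is at most $4n^{1/q}\|Z\|_q$.

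We can therefore apply Theorem~\ref{thm:dec} with sample size $nm$ and $M=2^{34}K_1\|Z\|_q$. For a function $g$ on $\Z\times[n]$, write $g_j=g(\cdot,j)$. Note that
\begin{equation}\label{eq:energy}
nm\|g\|_2^2=\sum_jm\D g_j^2.
\end{equation}

\emph{The start of the chains.} By \eqref{eq:chain}, each of the at most $T$ functions $g\in\pi_{k_0}\mathcal G_1$ satisfies $\|g\|_\infty\le M$ and $nm\|g\|_2^2\le M^2$. Let $E_j$ be the set of $S\in\Z^m$ with $|G_S(g_j)|>M$ for some such $g$. Lemma~\ref{lem:bennett} and \eqref{eq:energy} give
\[
\sum_j\price(E_j)\le2eT.
\]

\emph{The part without cancellation.} The class $\mathcal G_2$ is bounded, because every point has positive mass. Apply Theorem~\ref{thm:pp} to $Y=[N]\times[n]$, the functions $(y,j)\mapsto|g(\sigma_N(y),j)|$ for $g\in\mathcal G_2$, and $\rho=3m/N$. As $N\to\infty$, the image of $Y_\rho$ converges to an i.i.d.\ sample from $\Z\times[n]$ whose size $N'$ is Poisson with mean $3nm$. Since $\Psi$ is Lipschitz in the finitely many multiplicities, $\E\Psi(Y_\rho)$ converges too. Splitting the sample into groups of size $nm$ bounds the limit by $M\,\E\lceil N'/(nm)\rceil\le4M$. Thus $\E\Psi(Y_\rho)\le5M$ for large $N$.

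Let
\[
E_j'=\Bigl\{S\in\Z^m:\sup_{g\in\mathcal G_2}\sum_i|g_j(z_i)|>5K_2M\Bigr\}.
\]
A tuple of distinct elements of $[N]\times\{j\}$ that maps into $E'_j$ contains a member of $\mathcal I$, and this member lies in $[N]\times\{j\}$. Members of $\mathcal I$ are nonempty, so each lies in at most one copy. By Lemma~\ref{lem:spike},
\[
\sum_j\price(E_j')\le2\sum_{I\in\mathcal I}\rho^{|I|}\le1.
\]
We may now fix a copy $j$ with $\price(E_j\cup E_j')\le(2eT+1)/T^2\le7/T$.

\emph{The remaining links.} For each $k>k_0$, there are at most $2^{2^{k+1}}$ links $\Delta=\pi_kg-\pi_{k-1}g$. Let $E''$ be the set of samples on which some such link, for some $k>k_0$, has
\[
|G_S(\Delta_j)|>2\bigl(2^{k/2}\sqrt{nm}\,\|\Delta\|_2+2^k\|\Delta\|_\infty\bigr).
\]
Lemma~\ref{lem:bennett} with $x=2^{k+1}$, together with \eqref{eq:energy}, gives
\[
\price(E'')\le2\sum_{k>k_0}(2/e)^{2^{k+1}}\le4e^{-8q}.
\]

The set $E_j\cup E_j'\cup E''$ has price at most $7\cdot256^{-q}+4e^{-8q}<e^{-q}$. Take $S$ outside it and $f\in\F$. Decomposing the $j$th copy of $f$ gives $f=g_j+g'_j$ with $g\in\mathcal G_1$ and $g'\in\mathcal G_2$. By \eqref{eq:chain}, $|G_S(g_j)|\le M+2M$. Moreover $m\D|g_j'|\le nm\|g'\|_1\le M$, so $|G_S(g_j')|\le5K_2M+M$. Hence $Z(S)\le(4+5K_2)M$.
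\end{proof}

In the next two proofs we may assume that $\F$ is finite. Indeed, there are finitely many samples, so a finite subclass witnesses all violations of the conclusion, and the hypotheses pass to subclasses.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Put $\eta=\delta/100$ and replace each $f$ by $(f-\D f)/(mB(f))$. Let $W_k=(\sum_{i\le k}f(z_i))_{f\in\F}$, with the supremum norm. The hypothesis says that $\PP(\|W_m\|>1)\le\eta$. Montgomery-Smith's inequality for i.i.d.\ vectors \cite[Thm.~1.1.5]{dG} states that $\PP(\max_{k\le m}\|W_k\|>t)\le9\,\PP(\|W_m\|>t/30)$. Therefore
\begin{equation}\label{eq:max}
\PP\Bigl(\max_{k\le m}\|W_k\|>30\Bigr)\le9\eta.
\end{equation}

Let $A=\{z:\max_f|f(z)|>60\}$. Every sample that meets $A$ belongs to the event in \eqref{eq:max}. Thus $1-e^{-m\D(A)}\le9\eta$, which gives $m\D(A)\le10\eta$. If $A$ is nonempty, the surrogate defined by $e^\phi=1+\one_A/(m\D(A))$ has $(\D e^\phi)^m\le e$. So the samples that meet $A$ have price at most $em\D(A)\le28\eta$.

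Let $W_k'$ be the walk for the functions $f\one_{A^c}$. Its steps have norm at most $60$. It also satisfies \eqref{eq:max}, since it equals $W_k$ outside that event. Restart the walk whenever it has moved more than $30$ from the previous restart. Each such stage moves it by at most $90$, so the strong Markov property gives $\PP(\|W_m'\|>90j)\le(9\eta)^j$ for integers $j\ge0$. With $q=\log(1/(9\eta))\ge1$,
\[
\E\|W_m'\|^q\le90^q\sum_{j\ge0}\bigl((j+1)e^{-j}\bigr)^q\le270^q.
\]
In particular, $\|\E W_m'\|\le270$. By Proposition~\ref{prop:mom}, the set $\{\|W_m'-\E W_m'\|>540K\}$ has price less than $9\eta$. Outside a set of price at most $37\eta<\delta$, we therefore have $W_m=W_m'$ and $\|W_m\|\le540K+270$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Let $B(f)=c\D f+r$ and $V=\max_f|\D f-\LS(f)|/B(f)$. Let $R$ and $R'$ be the positive parts of $R_c(\F)$ for the signs $(\epsilon_i)$ and $(-\epsilon_i)$. For every $f$,
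\[
\frac{|\frac1m\sum_i\epsilon_if(z_i)|}{B(f)}\le\frac{c\LS(f)+R+R'}{B(f)}\le1+cV+\frac{R+R'}r.
\]
Symmetrization gives $\|V\|_q\le2(3+c\|V\|_q)$, and so $\|V\|_q\le12$. Apply Proposition~\ref{prop:mom} to the functions $f/(mB(f))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

We share secrets with the inner product extractor of Chor and Goldreich \cite{CG}. In this subsection, norms refer to uniform distributions.

\begin{lemma}\label{lem:share}
Let $\mathbb F$ be a finite field and $p\in(1,2]$. There are a finite set $\mathcal E$, with $|\mathcal E|\ge|\mathbb F|$, and a map $H:\mathcal E^2\to\mathbb F$ with two properties. First, $H$ is uniform when either argument is fixed and the other is uniform. Second, if $(\alpha,\beta)$ is uniform on $\{H=c\}$ for some $c\in\mathbb F$, then
\[
\E\,u(\alpha)v(\beta)\le\|u\|_p\|v\|_p\quad\text{for all }u,v\ge0.
\]
\end{lemma}

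\begin{proof}
Take $\mathcal E=\mathbb F^N\times\mathbb F$ and $H((a,s),(b,t))=\langle a,b\rangle+s+t$. The first property is immediate. The density of $(\alpha,\beta)$ is $1+\sum_\chi\chi(H-c)$, where $\chi$ ranges over the nontrivial additive characters.

Each kernel $\chi(H-c)$ annihilates constants on both sides. It has norm $1$ from $L_1$ to $L_\infty$ and, by Parseval's identity, norm at most $|\mathbb F|^{-N/2}$ on $L_2$. By Riesz--Thorin interpolation, its norm from $L_p$ to $L_{p'}$ is at most $|\mathbb F|^{-N/p'}$, where $p'=p/(p-1)$. Choose $N$ with $|\mathbb F|^{1-N/p'}\le p-1$. Writing $\bar u,\bar v$ for the means, we get
\[
\E\,u(\alpha)v(\beta)\le\bar u\bar v+(p-1)\|u-\bar u\|_p\|v-\bar v\|_p.
\]
Now apply Cauchy--Schwarz and the convexity inequality $\bar u^2+(p-1)\|u-\bar u\|_p^2\le\|u\|_p^2$, which holds for $1<p\le2$ \cite{RX}.
\end{proof}

\begin{lemma}\label{lem:chains}
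Let $J\ge2$, $p\in(1,2]$, and $\gamma\in(0,1)$. There are disjoint finite sets $\X_1,\dots,\X_J$, called levels, a family of tuples in $\prod_j\X_j$, called paths, and a random path $X=(x_1,\dots,x_J)$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\E\prod_ju_j(x_j)\le\prod_j\|u_j\|_p$ for all $u_j:\X_j\to[0,\infty)$;
\item two paths that agree at levels $j<k$ agree at all levels below $j$;
\item each level has at least $1/\gamma$ points, and at most a $\gamma$ fraction of them lie on a common path with any given point.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\X_1,\dots,\X_{j-1}$ have been defined. Choose a finite field $\mathbb F_j$ and an injection $\iota_j:\prod_{i<j}\X_i\to\mathbb F_j$ whose image has density at most $\gamma$. The empty product is a single point. Let $\mathcal E_j,H_j$ be given by Lemma~\ref{lem:share}, and let $\X_j$ be a copy of $\prod_{k\in[J]\setminus\{j\}}\mathcal E_{\min(j,k)}$. Write $x[k]$ for the coordinate of $x\in\X_j$ indexed by $k$. A path is a tuple satisfying
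\begin{equation}\label{eq:path}
H_j\bigl(x_j[k],x_k[j]\bigr)=\iota_j(x_1,\dots,x_{j-1})\quad\text{for all }j<k.
\end{equation}

Property (b) follows from injectivity. Every level has a factor $\mathcal E_1$, and $|\mathcal E_1|\ge1/\gamma$. Distinct points on a common path have different levels, and the value of $H$ that they determine lies in a set of density at most $\gamma$. This gives (c).

To draw $X$, go through the pairs $j<k$ in lexicographic order, and draw $(x_j[k],x_k[j])$ uniformly subject to \eqref{eq:path}. At that step $x_1,\dots,x_{j-1}$ are already complete. For (a), we integrate one pair at a time, as in Finner's inequality \cite{Fin}. Let $u_j^{(t)}$ be the $L_p$ norm of $u_j$ in the coordinates drawn after step $t$. If step $t$ treats the pair $(j,k)$, then only $u_j^{(t)}$ and $u_k^{(t)}$ depend on its outcome. Conditioning on the earlier steps, Lemma~\ref{lem:share} gives
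\[
\E\prod_iu_i^{(t)}\le\E\prod_iu_i^{(t-1)}.
\]
Iterating from the last step down to $t=0$ proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Apply Lemma~\ref{lem:chains} with $J=\ell$, $p=(m+1)/m$, and $\gamma=\varepsilon$. Let $\X=\bigcup_j\X_j$, let $U_j$ be uniform on $\X_j$, and let $*$ be an extra point, omitted if $\ell=m+1$. Put
\[
\D=\frac1{m+1}\Bigl(\sum_{j=1}^\ell U_j+(m+1-\ell)\delta_*\Bigr),\qquad
\F=\{\one_{\X\setminus X}:X\text{ a path}\}.
\]
A shattered triple would lie on a path. By (b), every path through its two higher points contains the lowest one, so no triple is shattered. Each function differs from $\one_\X$ at $\ell$ points, so the Littlestone dimension is at most $\ell$.

Let $S$ consist of the random path $X$ and $m+1-\ell$ copies of $*$. For every surrogate $\phi$, property (a) and the arithmetic--geometric mean inequality give
\[
\E e^{m\LS(\phi)}\le\Bigl(e^{(m+1-\ell)\phi(*)}\prod_jU_je^\phi\Bigr)^{1/p}\le(\D e^\phi)^{(m+1)/p}=(\D e^\phi)^m.
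\]
Hence $\E\,\E_P\Lambda_\phi(S)\le1$ for every prior, and some outcome of $S$ lies in $\Reg$. For that outcome, $f=\one_{\X\setminus X}$ has $\LS(f)=0$. By (c), $\D f\ge(1-\varepsilon)\ell/(m+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Let $n=m+1$. Apply Lemma~\ref{lem:chains} with $p=n/m$, $J\ge n^2/\varepsilon$, and $\gamma=\varepsilon/(2J)$. Order $\X=\bigcup_j\X_j$ so that lower levels come first. Call a set \emph{aligned} if it lies on a path.

\emph{The class.} A \emph{rule} is a pair $(x,T)$, where all points of $T\subseteq\X$ come after $x$, of one of two kinds:
\begin{itemize}
\item $|T|=2$ and $T\cup\{x\}$ is aligned;
\item $|T|=4$ and no three points of $T$ are aligned.
\end{itemize}
We assign random bit strings $\omega(x)$ to the points. Initially each point holds $b$ independent uniform bits, where $|\X|2^{-b}\le\varepsilon/2$. Visit the points in order. At $x$, let $\omega(x)$ be the concatenation of all strings that $x$ holds. Then, for each rule $(x,T)$ in a fixed order, give the members of $T$ strings that are uniform subject to having bitwise sum $\omega(x)$. All lengths are deterministic. The inputs of the learning problem are pairs $(x,s)$, with $s$ a string of the length of $\omega(x)$. The class consists of the indicators of the graphs of all possible $\omega$.

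For each rule $(x,T)$, the values of $\omega$ on $T$ determine $\omega(x)$. Any five points of $\X$ contain a rule: of the first kind if three of them are aligned, and of the second kind otherwise. Five shattered inputs would lie on one graph, so their first coordinates would be distinct and would contain a rule $(x,T)$. Every graph through the inputs over $T$ would then contain the input over $x$, a contradiction. The VC dimension is therefore at most four.

\emph{Secrecy.} Fix a path $X$ and a point $t$ that is not aligned with any point of $X$. We claim that $\omega(t)$ is uniform and independent of $\omega|_X$. Follow the strings received by $X\cup\{t\}$ under each rule $(x,T)$.

If $T\not\subseteq X\cup\{t\}$, these points receive a proper subset of the shares. Such shares are uniform and independent of the past. If $T\subseteq X\cup\{t\}$, the rule cannot be of the second kind, since three points of $T$ would lie on $X$. So $T$ is an aligned pair, which forces $T\subseteq X$, and property (b) gives $x\in X$. In this case, points of $X$ share a string that one of them already holds. Thus $t$ receives only fresh uniform strings, and the conditional law of what $X$ receives never depends on them. The claim follows.

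\emph{The distribution and the sample.} Draw $\omega_0,\omega_1$ independently. Let $\D$ be the law of $((t,\omega_y(t)),y)$, where $y$ is a uniform label and $t$ is a uniform point of an independent uniform level. With probability at least $1-\varepsilon/2$ the two graphs are disjoint, and then $\D$ is realizable.

Draw the random path $X$, uniform levels $j_1,\dots,j_n$, and uniform labels $y_1,\dots,y_n$, all independently. If the levels are distinct, put $t_i=x_{j_i}$. Otherwise draw the $t_i$ independently and uniformly from their levels. Let $S$ consist of the examples $z_i=((t_i,\omega_{y_i}(t_i)),y_i)$.

Fix $\omega_0,\omega_1$ and a surrogate $\phi$. Let $a(j,y)$ be the mean of $e^\phi$ under $\D$, given level $j$ and label $y$. Condition on the levels and labels, and use (a) or independence. With Jensen's inequality, this gives
\[
\E\prod_ie^{\phi(z_i)/p}\le\E\prod_ia(j_i,y_i)^{1/p}\le(\D e^\phi)^m.
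\]
So for every prior, $S$ lies in $\Reg$ with probability at least $1-\delta$.

\emph{The risk.} Let $(t,y)$ describe a test example. With probability at least $1-\varepsilon$, the levels $j_i$ are distinct and $t$ is not aligned with any point of $X$. This event involves neither $y$ nor $\omega_0,\omega_1$. On it, secrecy shows that $y$ is independent of $(S,t,\omega_y(t))$, so the learner errs with probability $1/2$. Its risk, averaged over $\omega_0,\omega_1$ and $S$, is at least $1/2-\varepsilon/2$. Hence some realizable $\D$ gives expected risk at least $1/2-\varepsilon$. Samples outside the region contribute at most $\delta\le\varepsilon$ to this expectation, and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\emph{Upper bounds.} We may assume $m\ge4q$. Put $s=\lceil\log_2(m/q)\rceil$. We define the prior through a prefix code in which each word names a set $A$ and a number $\lambda>0$. A word of length $\kappa$, in nats, gives mass at least $e^{-\kappa}/2$ to each of the surrogates $\pm\lambda\one_A$. By \eqref{eq:bf}, every $\nu\in\Reg$ satisfies
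\begin{equation}\label{eq:code}
\pm\lambda\,\nu(A)\le(e^{\pm\lambda}-1)\D(A)+\frac{\kappa+\log(2/\delta)}m.
\end{equation}
When $\lambda\le1$, this implies
\begin{equation}\label{eq:small}
|\nu(A)-\D(A)|\le\lambda\D(A)+\frac{\kappa+\log(2/\delta)}{\lambda m}.
\end{equation}
Apply the $\varepsilon$-net theorem \cite{HWe} to symmetric differences. For each $j\ge1$ it gives a set $N_j$ of at most $Kd\,8^j$ points such that two members of $\F$ that agree on $N_j$ differ on a set of $\D$-mass at most $4^{-j}$.

\emph{Coarse scales.} For $1\le j\le s$, let $f_j$ be a fixed representative of the members of $\F$ that agree with $f$ on $N_j$. Put $f_0=0$. By Sauer's lemma, $f_j$ takes at most $e^{Kdj}$ values. The sets $\{f_j>f_{j-1}\}$ and $\{f_j<f_{j-1}\}$ have mass at most $5\cdot4^{-j}$ and can be given words of length $Kdj$. With $\lambda=\min\{1,2^j\sqrt{q/m}\}$, inequality \eqref{eq:small} gives
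\begin{equation}\label{eq:coarse}
|\nu f_s-\D f_s|\le K\sum_{j=1}^sj\Bigl(2^{-j}\sqrt{\frac qm}+\frac qm\Bigr)\le K\sqrt{\frac qm}.
\end{equation}

\emph{Fine scales.} For $k\ge0$, let $g_k$ be a fixed representative of the members that agree with $f$ on $N_s,N_{2s},\dots,N_{2^ks}$, with $g_0=f_s$. Since $\Z$ is the finite support of $\D$, we have $g_k=f$ for large $k$. For $k\ge1$, let $A_k=\{g_k\ne g_{k-1}\}$ and $t_k=2^{k-1}s$. Then $\D(A_k)\le4^{-t_k}$.

Run a deterministic online learner with mistake bound $\ell$ through the blocks $N_s,N_{2s},N_{4s},\dots$, labeled by $f$. Let $a_i$ be its number of mistakes in $N_{2^is}$, so that $\sum_ia_i\le\ell$. The positions of the mistakes in blocks $0,\dots,k$ determine all labels in these blocks, and hence determine $A_k$. Since $a\log(ed/a)\le d$,
\[
\log\binom{|N_{2^is}|}{a_i}\le d+Ka_i2^is.
\]
Writing $k$ and the $a_i$ in unary, followed by the positions, gives a word for $A_k$ of length at most $K\sum_{i\le k}(d+a_i2^is)$. Use \eqref{eq:code} with $e^\lambda=2^{t_k}$. Then
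\[
\nu(A_k)\le2^{-t_k}+\frac Km\Bigl(\frac{(k+1)q}{2^k}+\sum_{i\le k}a_i2^{i-k}\Bigr).
\]
Summing over $k\ge1$ gives the first of the two estimates
\begin{equation}\label{eq:fine}
\nu\{f\ne f_s\}\le K\frac{q+\ell}m,\qquad\D\{f\ne f_s\}\le4^{-s}\le\frac qm.
\end{equation}
Together with \eqref{eq:coarse}, these prove \eqref{eq:slow}.

For \eqref{eq:fast}, add words of length $Kds$ for the sets $\{f_s=1\}$, with $\lambda=c/2$. By \eqref{eq:small},
\[
(1-c/2)\D f_s\le\nu f_s+\frac{Kqs}{cm}.
\]
Now use \eqref{eq:fine} and $(1-c/2)^{-1}\le1+c$.

\emph{Lower bounds.} Theorem~\ref{thm:fail}, applied with $\min\{\ell,m+1\}$, gives the order $\min\{1,\ell/m\}$.

For the other term, let $\D$ be uniform on $d'=\lfloor d/2\rfloor$ pairs of points, and let $\F$ contain all binary functions. Both dimensions are at most $d$. For $S\sim\D^m$, let $f_S$ indicate the less frequent point of each pair, with ties broken uniformly. Let $\nu_f$ be the conditional mean of the empirical distribution given $f_S=f$. Jensen's inequality gives $\E\Lambda_\phi(\nu_{f_S})\le1$, so every region contains some $\nu_f$.

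By symmetry, $\D f-\nu_ff=\frac{d'}{2m}\E|Y|$ for each such $f$, where $Y$ is the difference of the counts in one pair. With $v=m/d'$, we have $\E Y^2=v$ and $\E Y^4\le v+3v^2$. H\"older's inequality gives $\E|Y|\ge v/\sqrt{1+3v}$. Therefore
\[
\mathrm{Lin}_{m,\delta}(\F,\D)\ge\frac1{2\sqrt{1+3m/d'}},
\]
which is of order $\min\{1,\sqrt{d/m}\}$. The larger of the two lower bounds matches \eqref{eq:slow}.\qed

\end{document}
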